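# A Short Proof That the C-Component Method Is Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the theorem of Chen and Darwiche that a causal effect is identifiable under strict positivity iff the c-component method finds an invariant-cut in some Arithmetic Circuit (AC) for that effect. Their proof invokes the completeness of the ID algorithm. We give a short proof that assumes no result on identifiability, and obtain the completeness of ID along the way. The idea is to factor one small perturbation of an unconfounded model in two ways. This yields two strictly positive models with the same observational distribution, and the intervention erases the perturbation in exactly one of them. We also show by example that the theorem becomes false if identifiability is judged only among models whose variables, including the hidden ones, are all binary.

## 1 Introduction

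A causal effect answers a question such as "how likely is a good harvest if we irrigate this field?" It is written $\Pr_{\mathbf x}(\mathbf y)$, where $\mathbf x$ is the treatment and $\mathbf y$ is the outcome, and it is identifiable when the causal graph and the observational distribution determine its value (Pearl 2009). Chen and Darwiche (2024) test identifiability by representing the effect as an Arithmetic Circuit (Darwiche 2003) and searching for a cut whose nodes can be computed from observations. Their main theorem says that, under strict positivity, a search based on c-components succeeds exactly for the identifiable effects.

The difficulty in this theorem is to exhibit, when the search fails, two strictly positive models that agree on observations and disagree on the effect. Chen and Darwiche take this step from earlier work. The shortest earlier argument we know is the parity construction of Shpitser and Pearl (2006, 2008) on a subgraph called a *hedge*. Its models are deterministic, so they must then be made positive. Their disagreement must also be carried to the outcomes, along paths that may re-enter the hedge. These steps are not formalities: Section 5 shows that they cannot always be completed with the binary variables of that construction. Huang and Valtorta (2006, 2008) gave an independent proof, whose journal version has 46 pages. Kivva et al. (2022) construct positive models for a more general problem, treating first a single c-component and then the full effect.

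In this work, we replace these stages with a single construction. We start from an unconfounded model that already transmits information to the outcomes, and we add the same small term to its distribution in two ways. Positivity holds because the term is small, and observational agreement holds because it is the same term. The proof selects no forests, spanning trees or paths, solves no linear system, and leaves the states of the observed variables as they are.

Several ingredients are known. The calculus of c-factors is due to Tian and Pearl (2003), and our graphical obstruction is the hedge. Terms that survive averaging only on a bidirected-connected set underlie both the parity construction and the work of Evans (2018) on perturbations of the uniform distribution, which is the closest to ours in technique. What we add is an identity (Proposition 3) that makes two perturbations agree exactly around *any* unconfounded model, together with a choice of that model which makes the disagreement at the outcomes immediate.

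Section 2 fixes definitions, and Section 3 presents two facts about perturbations. Section 4 states the theorem, Section 5 gives examples, and Section 6 concludes. Appendix A contains the entire proof of the theorem. Appendix B treats the binary example and is not needed for that proof.

## 2 Technical Preliminaries

Every variable has finitely many states, and at least two. Bold letters denote sets of variables and their instantiations, and $[\,\cdot\,]$ denotes the indicator of a condition. As in Section 5 of Chen and Darwiche (2024), the causal graph $G$ is semi-Markovian: each hidden variable is a root with two observed children, and we view it as a bidirected edge between them. The observed variables are $\mathbf V$, and $\mathbf X,\mathbf Y\subseteq\mathbf V$ are disjoint.

A *model* gives each variable $V$ a conditional probability table (CPT) $\theta_V$. Let $\mathbb E$ denote expectation over the hidden variables, which are independent. The *c-factor* of $\mathbf S\subseteq\mathbf V$ is the following function of the observed variables:
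$$Q[\mathbf S]=\mathbb E\prod_{V\in\mathbf S}\theta_V .$$
By definition, $\Pr(\mathbf V)=Q[\mathbf V]$, and $\Pr_{\mathbf x}(\mathbf y)$ is $\sum_{\mathbf V\setminus(\mathbf X\cup\mathbf Y)}Q[\mathbf V\setminus\mathbf X]$ evaluated at $\mathbf x,\mathbf y$.

**Definition 1.** The effect $\Pr_{\mathbf x}(\mathbf y)$ is *identifiable* wrt $\langle G,\mathbf V,\mathcal M[\Pr(\mathbf V)>0]\rangle$ if any two models with the same strictly positive $\Pr(\mathbf V)$ give it the same value.

A nonempty $\mathbf S\subseteq\mathbf V$ is a *c-component* if it is connected by the bidirected edges with both ends in $\mathbf S$. A *leaf* of $\mathbf S$ is a member with no child in $\mathbf S$. Since CPTs sum to one,
$$\sum_W Q[\mathbf S]=Q[\mathbf S\setminus\{W\}]\quad\text{if $W$ is a leaf of $\mathbf S$.}\tag{1}$$
Since the hidden variables are independent,
$$Q[\mathbf S\cup\mathbf S']=Q[\mathbf S]\,Q[\mathbf S']\tag{2}$$
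if $\mathbf S$ and $\mathbf S'$ are disjoint and no bidirected edge joins them.

Let $\mathbf D$ consist of $\mathbf Y$ and its observed ancestors in the graph with $\mathbf X$ deleted. All observed parents of $\mathbf D$ lie in $\mathbf D\cup\mathbf X$. We can therefore sum out $\mathbf V\setminus(\mathbf D\cup\mathbf X)$ using (1), children first, and then apply (2):
$$\Pr\nolimits_{\mathbf x}(\mathbf y)=\sum_{\mathbf D\setminus\mathbf Y}Q[\mathbf D]=\sum_{\mathbf D\setminus\mathbf Y}\prod_{\mathbf C}Q[\mathbf C].\tag{3}$$
Here $\mathbf C$ ranges over the maximal c-components of $\mathbf D$. Sums over $\mathbf D\setminus\mathbf Y$ are always evaluated at $\mathbf x,\mathbf y$.

The next two definitions follow Chen and Darwiche (2024), with each subgraph named by its observed variables.

**Definition 2.** The *$\mathbf V$-computable* sets are those obtained from $\mathbf V$ by zero or more steps, each of which deletes a leaf or passes to a maximal c-component.

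An *AC for* $\Pr_{\mathbf x}(\mathbf y)$ is built on a choice of states for all variables. It is a rooted acyclic graph of $+$-nodes and $\times$-nodes whose leaves are constants or CPT entries. Its root must evaluate to $\Pr_{\mathbf x}(\mathbf y)$ in every model on those states with $\Pr(\mathbf V)>0$.

**Definition 3.** The *c-component method finds an invariant-cut* in an AC if there is a set of nodes that meets every root-to-leaf path, and each of these nodes is a constant or computes an entry of $Q[\mathbf S]$ for some $\mathbf V$-computable $\mathbf S$.

For example, the cut may contain a CPT entry of an observed variable $V$ with no hidden parent, since then $\theta_V=Q[\{V\}]$. The method rests on the following fact of Tian and Pearl (2003), which we reprove in Appendix A.

**Proposition 1.** *If $\mathbf S$ is $\mathbf V$-computable, then $Q[\mathbf S]$ is given by a formula in $\Pr(\mathbf V)$ that is valid in all models with $\Pr(\mathbf V)>0$.*

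## 3 Constructing Models Using Perturbations

A *table* for $V\in\mathbf V$ is a real function of $V$ and its observed parents. Throughout this section, each $V\in\mathbf V$ has a table $p_V$ that is a CPT. These tables define a model that ignores its hidden variables, and whose c-factors are $p[\mathbf S]=\prod_{V\in\mathbf S}p_V$.

**Definition 4.** A *perturbation on $\mathbf S$ with $K$ terms* is a function
$$h=\sum_{k=1}^K\prod_{V\in\mathbf S}f_V^k,$$
where each $f_V^k$ is a table for $V$ whose sum over the states of $V$ is identically zero.

### 3.1 Realizing a Perturbation

The hidden variables inside a c-component can add any small perturbation to its c-factor. The change disappears as soon as one member of the c-component is left out.

**Proposition 2.** *Let $h$ be a perturbation with $K$ terms on a c-component $\mathbf S$. Suppose that $p_V>0$ for all $V\in\mathbf S$, and that each hidden variable has more than $K$ states. For every sufficiently small $\epsilon>0$, there is a model in which, for all $\mathbf A\subseteq\mathbf V$,*
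$$Q[\mathbf A]=\begin{cases}p[\mathbf A]+\epsilon\,h\,p[\mathbf A\setminus\mathbf S]&\text{if }\mathbf S\subseteq\mathbf A,\\ p[\mathbf A]&\text{otherwise.}\end{cases}$$

### 3.2 Extending a Perturbation

A perturbation can absorb the CPT of a parent.

**Proposition 3.** *Let $h$ be a perturbation on $\mathbf S$ with $K$ terms. If $W\in\mathbf V\setminus\mathbf S$ has $n$ states and has a child in $\mathbf S$, then $h\,p_W$ is a perturbation on $\mathbf S\cup\{W\}$ with $nK$ terms.*

## 4 Completeness of the C-Component Method

The equivalence of (a) and (c) below is Theorem 1 of Chen and Darwiche (2024). Condition (b) is the condition under which the ID algorithm succeeds; see, e.g., Shpitser (2023).

**Theorem 1.** *The following are equivalent.*

- *(a) $\Pr_{\mathbf x}(\mathbf y)$ is identifiable wrt $\langle G,\mathbf V,\mathcal M[\Pr(\mathbf V)>0]\rangle$.*
- *(b) Every maximal c-component of $\mathbf D$ is $\mathbf V$-computable.*
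- *(c) The c-component method finds an invariant-cut in some AC for $\Pr_{\mathbf x}(\mathbf y)$.*

The theorem holds for any fixed states of the observed variables and for each individual $\mathbf x,\mathbf y$. In (c), the AC may be built on any fixed choice of states, which need not be the states used in (a). This includes the choice of Chen and Darwiche, who build it with all variables binary.

In (a), the hidden states are unrestricted, as in classical identifiability. They may also be fixed in advance, provided each hidden variable has at least as many states as $\mathbf V$ has instantiations. Only the implication from (a) to (b) uses this proviso, and Section 5.2 shows that some such proviso is necessary.

The heart of the proof is as follows. If a maximal c-component $\mathbf C$ of $\mathbf D$ violates (b), then repeatedly adding parents grows it into a c-component $\mathbf T\not\subseteq\mathbf D$. Proposition 3 turns a perturbation $h$ on $\mathbf C$ into the perturbation $h\,p[\mathbf T\setminus\mathbf C]$ on $\mathbf T$. By Proposition 2, the two perturbations change $Q[\mathbf V]$ by the same amount, but only the first changes $Q[\mathbf D]$.

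## 5 Perturbations and Hidden States: Examples

### 5.1 The Bow Graph

To illustrate the construction, consider $X\to Y$ with a hidden common parent $U$. Let $X$ and $Y$ be binary with uniform $p_X$ and $p_Y$. Here $\mathbf C=\mathbf D=\{Y\}$ and $\mathbf T=\{X,Y\}$. For $h=[X=1]\,([Y=1]-[Y=0])$, we have
$$h\,p_X=\tfrac12\big([X=1]-[X=0]\big)\cdot h,$$
which is a perturbation on $\mathbf T$. With $U$ uniform on $\{-1,1\}$ and $\epsilon=1/16$, we obtain two models.

| | $\theta_{X=1\mid u}$ | $\theta_{Y=1\mid X=0,u}$ | $\theta_{Y=1\mid X=1,u}$ |
|---|---|---|---|
| perturbed on $\mathbf C$ | $1/2$ | $1/2$ | $9/16$ |
| perturbed on $\mathbf T$ | $1/2+u/8$ | $1/2$ | $1/2+u/4$ |

Both assign the probabilities $1/4,\,1/4,\,7/32,\,9/32$ to $XY=00,01,10,11$. The effect $\Pr_{X=1}(Y=1)$ is $9/16$ in the first model and $1/2$ in the second.

### 5.2 Binary Hidden Variables

One hidden bit sufficed above, but our general construction uses more hidden states. The next example shows that this cannot be avoided. Let $G^\star$ have the following edges, for $j=1,2$:
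$$Z\to W_1\to A_1\to W_1'\to B_1\to W_2\to A_2\to W_2'\to B_2,$$
$$A_j\to X_j,\qquad B_j\to X_j,\qquad R_{3-j}\to X_j,\qquad X_j\to Y,$$
$$Y\leftrightarrow Z,\qquad Z\leftrightarrow R_j\leftrightarrow A_j\leftrightarrow B_j\leftrightarrow X_j.$$

**Proposition 4.** *In $G^\star$, let $\mathbf X=\{X_1,X_2\}$ and $\mathbf Y=\{Y,B_2\}$. Condition (b) fails. Nevertheless, $\Pr_{\mathbf x}(\mathbf y)$ is identifiable among the models with $\Pr(\mathbf V)>0$ in which all observed and hidden variables are binary.*

Thus one may assume binary variables when building the AC in (c), but not when choosing the models in (a). In particular, no construction of all-binary models can prove the completeness of ID under strict positivity. Likewise, the statement of Chen and Darwiche (2025) that state constraints alone do not affect identifiability cannot be applied to hidden variables.

## 6 Conclusion

We proved that the c-component method is sound and complete by factoring one perturbation in two ways. The proof uses only finite sums and continuity, produces strictly positive models directly, and covers arbitrary observed states. We also showed that binary hidden variables can, without any other constraint besides positivity, make an unidentifiable effect identifiable.

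## A Proofs

### Proof of Proposition 1

We use induction on Definition 2. We have $Q[\mathbf V]=\Pr(\mathbf V)$, and (1) handles the deletion of a leaf.

Let $\mathbf C$ be a maximal c-component of $\mathbf S$. List $\mathbf S$ in topological order as $V_1,\dots,V_m$, and put $\mathbf S_i=\{V_1,\dots,V_i\}$. By (1), each $Q[\mathbf S_i]$ is obtained by summing $Q[\mathbf S]$. It is positive because $Q[\mathbf S_i]\ge Q[\mathbf V]$. By (2), $Q[\mathbf S_i]=Q[\mathbf S_i\cap\mathbf C]\,Q[\mathbf S_i\setminus\mathbf C]$. Hence
$$\prod_{V_i\in\mathbf C}\frac{Q[\mathbf S_i]}{Q[\mathbf S_{i-1}]}=\prod_{V_i\in\mathbf C}\frac{Q[\mathbf S_i\cap\mathbf C]}{Q[\mathbf S_{i-1}\cap\mathbf C]}=Q[\mathbf C].\qquad\square$$

### Proof of Proposition 2

Make each hidden variable $U$ uniform. Since it has more than $K$ states, it has real functions $\sigma_0^U=1,\sigma_1^U,\dots,\sigma_K^U$ with $\mathbb E\,\sigma_k^U\sigma_l^U=[k=l]$. For $V\notin\mathbf S$, put $\theta_V=p_V$. For $V\in\mathbf S$, put
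$$\theta_V=p_V+\epsilon^{1/|\mathbf S|}\sum_{k=1}^K f_V^k\prod_U\sigma_k^U,$$
where $U$ ranges over the bidirected edges joining $V$ to other members of $\mathbf S$. This sums to one over $V$ and is positive for small $\epsilon$, so it is a CPT.

Expand $\prod_{V\in\mathbf A}\theta_V$. A term of the expansion labels each $V\in\mathbf S$ as follows: the label is $k\ge1$ if the term uses $f_V^k$, and it is $0$ if the term uses $p_V$ or if $V\notin\mathbf A$. Under $\mathbb E$, a bidirected edge inside $\mathbf S$ whose ends have labels $k$ and $l$ contributes the factor $[k=l]$. Since $\mathbf S$ is connected, only constant labelings survive. The label $0$ contributes $p[\mathbf A]$. The other constant labelings occur only when $\mathbf S\subseteq\mathbf A$, and together they contribute $\epsilon\,h\,p[\mathbf A\setminus\mathbf S]$. $\square$

### Proof of Proposition 3

For each state $w$ of $W$, choose a state $\bar w\neq w$. Let $p_w$ be $p_W$ evaluated at $W=w$, which is a function of the observed parents of $W$. Then
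$$p_W=\sum_w\,[W=w]\cdot p_w\big([W=w]-[W=\bar w]\big).$$
Multiply this identity by $h$ and expand. In each of the $nK$ products, use $p_w([W=w]-[W=\bar w])$ as the table for $W$, and absorb the remaining factor $[W=w]$ into the table of a child of $W$ in $\mathbf S$. Every table then sums to zero over its own variable. $\square$

### Proof of Theorem 1

Suppose (b) holds. Then (3) and Proposition 1 give (a). Write the right side of (3) as an AC, expanding each $Q[\mathbf C]$ by its definition. The nodes for the entries of these c-factors form an invariant-cut, which gives (c).

Now suppose that a maximal c-component $\mathbf C$ of $\mathbf D$ is not $\mathbf V$-computable. We show that (a) and (c) both fail.

**The set $\mathbf T$.** We use a standard minimality argument; see, e.g., Evans (2018). Given any $\mathbf V$-computable $\mathbf S\supseteq\mathbf C$, let $\mathbf T$ be a minimal $\mathbf V$-computable set with $\mathbf C\subseteq\mathbf T\subseteq\mathbf S$. Then $\mathbf T$ is a c-component, since otherwise we could pass to its maximal c-component containing $\mathbf C$. Every variable of $\mathbf T\setminus\mathbf C$ has a child in $\mathbf T$, since otherwise we could delete it. Finally, $\mathbf T\ne\mathbf C$ and $\mathbf C$ is maximal in $\mathbf D$, so $\mathbf T\not\subseteq\mathbf D$.

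**The tables.** Name two states of each observed variable $0$ and $1$, in such a way that $\mathbf x$ and $\mathbf y$ assign only the state $1$. Let $\pi_V$ be the indicator that all observed parents of $V$ are in state $1$. Define
$$p_V=\begin{cases}\text{uniform}&\text{if }V\in\mathbf C,\\ [V=\pi_V]&\text{if }V\in\mathbf D\setminus\mathbf C,\\ [V=0]&\text{if }V\notin\mathbf D,\end{cases}\qquad\quad h=\prod_{V\in\mathbf C}\pi_V\big([V=1]-[V=0]\big).$$
Then $h$ is a perturbation on $\mathbf C$ with one term, and
$$\sum_{\mathbf D\setminus\mathbf Y}h\,p[\mathbf D\setminus\mathbf C]=1.\tag{4}$$
Indeed, in a nonzero summand, any variable of $\mathbf D$ in state $1$ has all its observed parents in state $1$. Starting from $\mathbf Y$, this forces all of $\mathbf D$ into state $1$, and that summand equals $1$.

**Condition (a) fails.** Take $\mathbf T$ for $\mathbf S=\mathbf V$. By (4), we can choose strictly positive CPTs $q_V$, on the same arguments as $p_V$, so close to $p_V$ that
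$$\gamma=\sum_{\mathbf D\setminus\mathbf Y}h\,q[\mathbf D\setminus\mathbf C]>0.$$
Apply Proposition 3 to the variables of $\mathbf T\setminus\mathbf C$, children first. It shows that $h\,q[\mathbf T\setminus\mathbf C]$ is a perturbation on $\mathbf T$. This perturbation has one term for each instantiation of $\mathbf T\setminus\mathbf C$, so it has fewer terms than $\mathbf V$ has instantiations.

Apply Proposition 2 twice, with the tables $q_V$ and the same small $\epsilon$. Let $M^1$ realize $h$ on $\mathbf C$, and let $M^2$ realize $h\,q[\mathbf T\setminus\mathbf C]$ on $\mathbf T$. Both models have
$$\Pr(\mathbf V)=q[\mathbf V]+\epsilon\,h\,q[\mathbf V\setminus\mathbf C]>0.$$
Since $\mathbf C\subseteq\mathbf D$ and $\mathbf T\not\subseteq\mathbf D$, we have
$$Q^1[\mathbf D]-Q^2[\mathbf D]=\epsilon\,h\,q[\mathbf D\setminus\mathbf C].$$
By (3), the two causal effects differ by $\epsilon\gamma>0$.

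**Condition (c) fails.** The AC may have fewer hidden states than $M^2$ needs, so we argue directly on the states of the AC. An invariant-cut would express $\Pr_{\mathbf x}(\mathbf y)$ as a polynomial in the entries of the c-factors of $\mathbf V$-computable sets. This identity would hold for all models with positive CPTs, and hence for all models by continuity.

Compare the model given by the tables $p_V$ with its perturbation by $h$ on $\mathbf C$. Proposition 2 applies on any states, since $K=1$ and $p_V>0$ on $\mathbf C$. By (3) and (4), the two effects differ by $\epsilon$. We obtain a contradiction by showing that the two models agree on $Q[\mathbf S]$ for every $\mathbf V$-computable $\mathbf S$.

This is immediate if $\mathbf C\not\subseteq\mathbf S$. Otherwise, take $\mathbf T$ for this $\mathbf S$. The difference $\epsilon\,h\,p[\mathbf S\setminus\mathbf C]$ has the factor $h\,p[\mathbf T\setminus\mathbf C]$. Suppose this factor is nonzero at some instantiation. Then $\pi_V=1$ for all $V\in\mathbf C$. If $W\in\mathbf T\setminus\mathbf C$ has a child $V$ with $\pi_V=1$, then $W=1$, so $p_W\neq0$ forces $W\in\mathbf D$ and $\pi_W=1$. Going through $\mathbf T\setminus\mathbf C$ children first, we get $\mathbf T\subseteq\mathbf D$, which is false. Hence the difference vanishes. $\square$

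## B Derivation for the Binary Example

### Proof of Proposition 4

**The graph.** The maximal c-components of $\mathbf D$ are $\mathbf C=\{Y,Z\}$, the pairs $\{A_j,B_j\}$, and the singletons $\{W_j\}$ and $\{W_j'\}$. Let $\mathbf T=\mathbf V\setminus\{W_1,W_1',W_2,W_2'\}$. This is a c-component whose leaves are $Y$ and $Z$. By induction on Definition 2, every $\mathbf V$-computable set containing $\mathbf C$ contains $\mathbf T$. So (b) fails.

The set $\mathbf T$ and the four singletons are $\mathbf V$-computable. Deleting $Z$ splits $\mathbf T$ into $\{Y\}$ and the sets $\{R_j,A_j,B_j,X_j\}$, from which we can delete $R_j$ and then $X_j$. Thus $\{Y\}$, $\mathbf H_j=\{A_j,B_j,X_j\}$ and $\{A_j,B_j\}$ are also $\mathbf V$-computable.

Let $M^1$ and $M^2$ be all-binary models with the same positive $\Pr(\mathbf V)$. By Proposition 1, they agree on the c-factors of all these $\mathbf V$-computable sets. We may assume that the hidden priors are positive, since a constant hidden variable can be replaced by a fair coin that its children ignore. By (3),
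$$\Pr\nolimits_{\mathbf x}(y,b_2)=\sum_z Q[\mathbf C]\;\Pr\nolimits_z(b_2).$$
The factor $\Pr_z(b_2)$ is shared by the two models, because it is computed from the other maximal c-components of $\mathbf D$. If it does not depend on $z$, then the effect is $Q[\{Y\}]\Pr_z(b_2)$, and we are done.

Otherwise, in both models, the CPT of each $A_j$ depends on $W_j$ and the CPT of each $B_j$ depends on $W_j'$. This is because these edges lie on the only directed path from $Z$ to $B_2$. We show that the two models then agree on $Q[\mathbf C]$ at $\mathbf x$.

**One branch.** Fix a model and an index $j$. Let $U_j,U',U''$ be the hidden variables along $R_j\leftrightarrow A_j\leftrightarrow B_j\leftrightarrow X_j$. Regard functions of a binary hidden variable as vectors in $\mathbb R^2$, and write $\mathbf 1$ for the constant function $1$. For states $a,b,w,w',r$ of $A_j,B_j,W_j,W_j',R_{3-j}$, define
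$$(\alpha_{aw}f)(u)=\mathbb E_{U'}\big(\theta_{a\mid w,u,U'}f(U')\big),\qquad(\beta_{bw'}f)(u')=\mathbb E_{U''}\big(\theta_{b\mid w',u',U''}f(U'')\big),$$
$$m_{abr}(u'')=\theta_{x_j\mid a,b,r,u''},\qquad k^j_{abww'r}=\alpha_{aw}\beta_{bw'}m_{abr}.$$
The mean of $k^j_{abww'r}$ is an entry of $Q[\mathbf H_j]$. It is therefore positive and shared by the two models. For fixed $r$, let $L_r$ be the span of these vectors.

**Lemma 1.** *The spaces $L_0$ and $L_1$ contain a common vector of mean $1$.*

*Proof.* The matrix $\Delta_\alpha=\alpha_{11}-\alpha_{10}=\alpha_{00}-\alpha_{01}$ is nonzero, because the CPT of $A_j$ depends on $W_j$. We use the following observation.

> $(\ast)$ Suppose $f_0,f_1$ have positive means and the four vectors $\alpha_{aw}f_a$ lie in a one-dimensional space $L$. If $f_0$ and $f_1$ are parallel, then $L=\operatorname{span}(\mathbf 1)$. Otherwise, $L$ is the image of $\Delta_\alpha$.

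In the first case, $L$ contains $(\alpha_{0w}+\alpha_{1w})f_0=(\mathbb Ef_0)\mathbf 1$. In the second case, it contains $\Delta_\alpha f_0$ and $\Delta_\alpha f_1$, which span the image. The same observation holds for $\beta$, with $\Delta_\beta$ defined likewise.

Each $L_r$ is spanned by vectors of positive mean, so the lemma holds unless $L_0$ and $L_1$ are distinct lines. Suppose they are. Let $F_{ar}$ be the span of the vectors $\beta_{bw'}m_{abr}$ over all $b,w'$. These vectors and the $m_{abr}$ are nonnegative and nonzero, so they have positive means.

If $\mathbf 1\in F_{ar}$, put $f_{ar}=\mathbf 1$. Otherwise $F_{ar}$ is a line, which by $(\ast)$ is the image of $\Delta_\beta$, and we let $f_{ar}$ be its vector of mean $1$. The four vectors $f_{ar}$ thus take at most two values.

Each $\alpha_{aw}f_{ar}$ lies in $L_r$ and is nonzero. When $f_{ar}=\mathbf 1$, it is nonzero because $\alpha_{aw}$ is a nonzero nonnegative matrix. Otherwise, it is a positive multiple of $k^j_{abww'r}$.

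Since $L_0\ne L_1$, observation $(\ast)$ shows that $f_{0r}=f_{1r}$ for exactly one value of $r$. As only two values are available, $f_{a0}=f_{a1}$ for some $a$. Then $\alpha_{aw}f_{a0}$ is a nonzero vector on both lines, which is a contradiction. $\square$

**Combining the branches.** Apply Lemma 1 to branch $j$ of model $M^j$, for $j=1,2$. We obtain coefficients $\lambda^j_{abww'r}$ such that, in $M^j$, the vector
$$\rho^j_r=\sum_{a,b,w,w'}\lambda^j_{abww'r}\,k^j_{abww'r}$$
has mean $1$ and does not depend on $r$. With the same coefficients, $\rho^j_r$ also has mean $1$ in the other model.

Fix $\mathbf x,y,z$. Multiply $Q[\mathbf T]$ by $\lambda^1\lambda^2$ and sum over all remaining observed variables. The result is shared by the two models, and in each of them it equals
$$\sum_{R_1,R_2}\mathbb E\Big(\theta_Y\,\theta_Z\,\theta_{R_1}\theta_{R_2}\,\rho^1_{R_2}(U_1)\,\rho^2_{R_1}(U_2)\Big).$$
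In $M^1$, the vector $\rho^1_{R_2}$ does not depend on $R_2$. We sum out $R_2$, average over $U_2$, sum out $R_1$, and average over $U_1$. These steps remove $\theta_{R_2}$, $\rho^2$, $\theta_{R_1}$ and $\rho^1$ in turn, and leave $\mathbb E(\theta_Y\theta_Z)=Q[\mathbf C]$. In $M^2$, the same steps with the indices exchanged also leave $Q[\mathbf C]$. The two models therefore agree on $Q[\mathbf C]$ at $\mathbf x$, and hence on the causal effect. $\square$
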